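# Understanding the Cost of Conditioning in Generative Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Class-conditional generative models trained by maximum likelihood often classify poorly. The usual explanation is that the label is worth only a few nats. An optimizer collects any nats that are cheap, however, so the explanation depends on their price. We determine this price for autoregressive models on $n$ tokens: in the worst case, making use of the label multiplies the model's computation by $n^{2\pm o(1)}$.

On every data distribution, the excess cross-entropy of the maximum likelihood classifier is at most the likelihood gained by multiplying its budget by $O(n^2)$, plus an arbitrarily small constant. Hence, if $H$ bits of loss remain to be gained by scaling, an easy binary label can be ignored over a range of budgets of ratio at most about $n^{2H}$. Our main result is that this exponential delay occurs, with the same constant in the exponent, when computation is measured in oracle calls. Throughout such a range, every near-optimal model is at chance, even with unlimited data and a label that can be read off one token. Accuracy can also collapse repeatedly as the budget grows. Reweighting the objective provably removes the delay.

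## 1 Introduction

A conditional generative model $q(x|y)$ defines a classifier through Bayes' rule, and autoregressive models continue to be used in this way (Sudakov et al., 2026). Good likelihood does not make this classifier accurate. Fetaya et al. (2020) trained a conditional PixelCNN++ that reached 3.05 bits/dim on CIFAR10 and only 25% accuracy. Supplying the label may even fail to improve the likelihood (Papamakarios et al., 2017).

Fetaya et al. point out that a label with $C$ values contributes at most $\log C$ nats to an objective of several thousand. They attribute the differences between datasets to class-unrelated entropy, and they suggest that likelihood training may conflict with classification at a fundamental level. Their argument shows that a poor classifier can have nearly the best loss per dimension. It leaves open whether the *optimum* is a poor classifier, and whether a larger model would cure the problem.

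We answer both questions for autoregressive models. Our contributions are:

**A Guarantee from the Scaling Curve** &nbsp; We ask: *When must a maximum likelihood model classify well?* Section 2 shows that it must do so once an $O(n^2)$-fold increase in computation no longer improves the likelihood. No assumption is made on the inputs, and the model may be far from the true density.

**A Matching Exponential Delay** &nbsp; Section 3 shows that the guarantee is sharp. We construct data on which a model can always *recognize* the class from earlier tokens before it can afford to *use* the class to predict later ones. The label is then redundant, and near-optimal models discard it. This holds over an exponentially wide range of budgets. For fixed-depth networks we obtain failure at every polynomial size, without an oracle, from a standard complexity assumption.

**Locating the Cause** &nbsp; Section 4 shows that accuracy and likelihood are compatible to within about $\log C$ nats, and that the reweighted objective of Fetaya et al. attains both. An independent background placed before the foreground cannot produce the exponential delay.

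## 2 The Label Cannot Be Ignored Forever

**Models and Budgets** &nbsp; The input $x$ has $n$ tokens from an alphabet of size $A$. The label $y$ is uniform on $C$ classes. A *model* is a program with a random seed that reads $x$ from left to right. Before reading $x_i$, it outputs the distributions $q(\cdot|x_{<i},y)$ for all $y$. All parameters and computation may be shared between classes and positions.

The program may call an oracle, which stands for its expensive feature computations. To define its *cost*, take the largest number of calls over all inputs and oracle answers, and average over the seed. A *classifier* $f(y|x)$ is a deterministic program of length $\mathrm{poly}(n)$ that sees all of $x$. Its cost is defined in the same way.

**The Objective** &nbsp; Logarithms are natural, and expectations include the seed. Write

$$m(x)=\frac1C\sum_yq(x|y),\qquad q(y|x)=\frac{q(x|y)}{C\,m(x)}.$$

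Let $\mathrm{NLL}(q)=\mathbb E[-\log q(x|y)]$ and $\mathrm{CE}(q)=\mathbb E[-\log q(y|x)]$. Then

$$\mathrm{NLL}(q)=\mathbb E[-\log m(x)]+\mathrm{CE}(q)-\log C. \tag{1}$$

Training minimizes the population objective

$$\mathcal L(q)=\mathrm{NLL}(q)+2^{-n/10}|q|,$$

where $|q|$ is the length of the program in bits. The second term permits exponentially many trained parameters while preventing the model from storing the whole oracle. Programs are self-delimiting, so lengths add under composition. Numerical parameters are rational, and $o(1)$ refers to $n\to\infty$ with $A$, $C$ and the accuracy parameters fixed.

The *scaling curve* $L(s)$ is the infimum of $\mathcal L$ over models of cost at most $s$. Such a model is *$\delta$-optimal at budget $s$* if $\mathcal L(q)\le L(s)+\delta$. The *reducible entropy*

$$R(s)=L(s)-L(\infty)$$

is the loss that more computation can still remove. The *regret* of $q$ against $f$ is $\mathrm{CE}(q)-\mathrm{CE}(f)$.

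**Why a Flat Curve Forces a Good Classifier** &nbsp; By (1), the joint distribution $m(x)f(y|x)$ improves on the joint likelihood of $q$ by exactly the regret. This distribution generates the label last, whereas a conditional model receives it first. Moving the label to the front requires estimating how each possible next token changes the eventual verdict of $f$. It suffices to draw $O(n)$ completions at each of the $n$ positions.

**Theorem 1.** *Fix any data distribution and oracle. Let $f$ have cost $t$, let $0<\varepsilon\le1$, and put $\kappa=10ACn^2/\varepsilon^2$. Every model that is $\delta$-optimal at budget $s$ satisfies*

$$\mathrm{CE}(q)-\mathrm{CE}(f)\le L(s)-L\big(\kappa(s+t)\big)+\varepsilon+\delta+o(1).$$

The proof is in Appendix A. It uses $q$ and $f$ only as subroutines. It therefore also applies without an oracle when cost is running time with unit-cost arithmetic, after multiplying $\kappa$ by a constant.

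**Corollary 1.** *Let $s\ge\max(t,1)$ and $r>\varepsilon+\delta$. Suppose that at every budget in $[s,s']$ some $\delta$-optimal model has regret at least $r$. Then*

$$s'/s\le n^{(2+o(1))\,R(s)/(r-\varepsilon-\delta)}.$$

*Proof.* Suppose $T$ of the budgets $s,\,2\kappa s,\,(2\kappa)^2s,\dots$ lie in $[s,s']$. Summing Theorem 1 over them gives $T(r-\varepsilon-\delta-o(1))\le R(s)$. Also $s'/s<(2\kappa)^T$. ∎

The loss here is measured per input. On CIFAR10, 0.01 bits/dim is about 21 nats, while the label is worth at most 2.3. The guarantee therefore needs an extremely flat curve, and the bound on the delay is exponential in the reducible entropy. We now show that this is unavoidable.

## 3 Exponential Delays Cannot Be Ruled Out

### 3.1 Recognizing Is Cheaper than Predicting

**Theorem 2.** *For every $\rho\in(0,1/4]$ there is an integer $K$ with the following property. Let $1\le H\le n/K$, and let $1\le c_1\le\dots\le c_H\le2^{n/10}$ be integers. There are an oracle and a data distribution with $A=C=2$ such that:*

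1. *One fixed token of $x$ equals $y$ with probability $1-\rho$.*
2. *The reducible entropy satisfies $R(0)\le(H+1)\log2+o(1)$.*

*Moreover, at every budget*

$$s\in\bigcup_{j=1}^H\Big[KHc_j,\ \frac{c_jn^2}{KH^2}\Big],$$

3. *Every $(\rho^4/128)$-optimal model has accuracy at most $\frac12+\rho$ and cross-entropy at least $\log2-3\rho$.*
4. *Some $2\rho^2$-optimal model does not depend on $y$ at all.*

**Why the Label Becomes Redundant** &nbsp; The label is a slightly noisy copy of a latent class $b$. The input contains $H$ segments, each carrying about one bit of evidence about $b$, spread thinly over its tokens. Reading $b$ from the completed segment $j$ costs $c_j$. Using $b$ to predict that segment costs about $c_j$ times the square of its length.

The expensive segments come first. By the time a model reaches a segment it can exploit, it has passed one from which it can read $b$. The noisy label then has nothing to add, and responding to it reduces the likelihood.

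**One Segment** &nbsp; Tokens and labels take values in $\{\pm1\}$. Fix $\eta\in(0,1/4]$ and a length $\ell\ge\eta^{-4}$. Give every string $v$ of length less than $\ell$ an independent uniform sign $\xi(v)$. For $u\in\{\pm1\}^\ell$ define

$$S(u)=\sum_{i=1}^{\ell}\xi(u_{<i})u_i,\qquad \psi(t)=(1-2\eta)\,\mathrm{clip}_{[-1,1]}\!\Big(\frac{t}{\eta\sqrt\ell}\Big),$$

and let

$$P_b(u)=2^{-\ell}\big(1+b\,\psi(S(u))\big).$$

For uniform $u$, the terms of $S(u)$ are independent uniform signs. Since $\psi$ is odd, $P_b$ is a distribution.

Given $\xi$, draw a table of independent signs $g(u)$ with means $\psi(S(u))$. The table recognizes $b$ from a complete segment. The signs $\xi$ remain hidden.

**The Data** &nbsp; Put $\ell=\lfloor n/(2H)\rfloor$ and $k=n-3-H\ell$. For every index $z\in\{\pm1\}^k$ and level $j\le H$, draw an independent copy $(\xi_{z,j},g_{z,j})$ of this construction. Split each value $g_{z,j}(u)$ into $c_j$ *shares*, which are uniform signs conditioned on having product $g_{z,j}(u)$. An oracle call returns one specified share. All these choices are then fixed.

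To generate an example:

- Draw $b$ uniformly, and let $y=b$ with probability $1-\rho$.
- Draw a weak hint $h$ that equals $y$ with probability $(1+\rho)/2$.
- Draw $z$ uniformly, and draw the segments $u^j$ independently from $P_b$ with signs $\xi_{z,j}$.

The input is

$$x=(h,\ z,\ u^H,\dots,u^1,\ b,\ +1).$$

Appendix B shows that every near-optimal model almost always classifies by the weak hint, although $b$ itself appears in the input.

### 3.2 Consequences for Scaling

Let $f$ be the classifier of cost zero that gives probability $1-\rho$ to the token $b$. In the next statement, *near-optimal* means $(\rho^4/128)$-optimal and $n$ is sufficiently large.

**Corollary 2.**

*(a) Suppose $D=\lfloor n^2/(K^2H^3)\rfloor\ge2$. There is a distribution satisfying items 1 and 2 of Theorem 2 on which every near-optimal model has accuracy at most $\frac12+\rho$, at every budget from $KH$ to $KH\cdot D^H$.*

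*(b) For each fixed $H$ there are a distribution and polynomial budgets $s_1<s_1'<s_2<\dots<s_{H-1}'<s_H$ with the following behavior. At each $s_j$, every near-optimal model has accuracy at most $\frac12+\rho$. At each $s_j'$, every near-optimal model has accuracy $1-O(\rho\log(1/\rho))$.*

*Proof.* For (a), take $c_j=D^{j-1}$. The $j$th interval in Theorem 2 contains $[KHD^{j-1},KHD^j]$.

For (b), take $c_j=n^{aj}$ for a large constant $a=a(H,\rho)$, and put $s_j=KHc_j$. Corollary 1, with $\varepsilon=\rho/4$ and $r=\rho$, gives a budget $s_j'$ in each gap at which every near-optimal model has regret below $\rho$. Finally, $\mathrm{CE}(f)=O(\rho\log(1/\rho))$, and the error rate is at most $\mathrm{CE}/\log2$. ∎

For $H=n^{o(1)}$, the range in (a) has ratio

$$n^{(2-o(1))H}.$$

Throughout it, the regret is at least $\log2-O(\rho\log(1/\rho))$. The ratio between this exponent and the one in Corollary 1 tends to one as $H\to\infty$ and $\rho,\varepsilon\to0$. In particular, $n^2$ in Theorem 1 cannot be replaced by a smaller power. For a suitable $H=\Theta(n^{2/3})$, the failure persists up to budget $\exp(\Omega(n^{2/3}))$.

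### 3.3 Width Does Not Help at Fixed Depth

The completions used in Theorem 1 are sequential, so a network of fixed depth may be unable to draw them. Call a sequence of deterministic, oracle-free models *shallow* if their outputs are fractions computed by threshold circuits of constant depth and polynomial size. This includes fixed-depth transformers with logarithmic precision (Merrill & Sabharwal, 2023).

**Proposition 1.** *Assume $\mathsf{NC}^1\not\subseteq\mathsf{TC}^0$ for non-uniform circuits, and fix $\rho\in(0,1/4]$. There are data distributions with $A=60$ and $C=2$, and shallow models $q^\circ$, with two properties. A function of the last token has accuracy $1-\rho$. Every shallow sequence with $\mathrm{NLL}(q)\le\mathrm{NLL}(q^\circ)+\rho^4/128$ has accuracy at most $\frac12+\rho$ for infinitely many $n$.*

Thus maximum likelihood fails in every shallow family containing $q^\circ$, whatever its polynomial width. The proof is in Appendix C.

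## 4 What Is Not to Blame

Neither a conflict between accuracy and likelihood nor an independent background preceding the foreground can account for these delays. Write $\mathrm{Ent}$ for Shannon entropy.

**Proposition 2.** *Let $s>0$, $0\le t\le s$, and $\beta=(t/s)\,n\log A$.*

*(a) Suppose all inputs end with the same token, and let $f$ have cost $t$. Let $\alpha\ge0$, and let $q$ minimize $\mathcal L+\alpha\,\mathrm{CE}$ to within $\delta$ at budget $s$. Then*

$$\mathrm{CE}(q)-\mathrm{CE}(f)\le\frac{\log C+\beta+\delta+o(1)}{1+\alpha}.$$

*If $f$ is the true posterior, then also $\mathcal L(q)\le L(s)+\log C+\beta+\delta+o(1)$.*

*(b) Suppose $x=(v,w)$, where the background $v$ is independent of $(w,y)$. Suppose some model of $w$ alone has cost $t$, polynomial length, and NLL at most $\mathrm{Ent}(w|y)+\varepsilon$. Then every model that is $\delta$-optimal at budget $s$ satisfies*

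$$\mathrm{CE}(q)\le\mathrm{Ent}(y|x)+\beta+\varepsilon+\delta+o(1).$$

The proof is in Appendix D. The weight that Fetaya et al. use for their flows corresponds to $\alpha=n$. For this weight, part (a) bounds the regret by about $(\log C)/n+(t/s)\log A$. It suffices for the model's budget to be a large constant multiple of the classifier's cost.

In both parts, attending to the label *adds* a fixed amount to the cost, and a growing budget soon absorbs it. In Theorem 2 it *multiplies* the cost, so the obstacle returns at every scale.

## 5 Related Work

Ng & Jordan (2001) compare generative and discriminative classifiers statistically. Goldberg (2006) and Long et al. (2007) study the restriction that each class is fitted separately. Our models are trained jointly on the population, so that restriction plays no part.

Theorem 1 combines known ideas. Tilting next-token probabilities by a predicted future outcome is the Doob transform, used for controlled generation by Yang & Klein (2021). Turning a test into a predictor goes back to Yao (1982), and Alvarez-Melis et al. (2022) turn distinguishers into likelihood improvements. Błasiok et al. (2024) telescope the loss across network sizes to prove multicalibration at most sizes, as we do across budgets in Corollary 1.

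Cao & Vempala (2025) obtain long-range guarantees from next-token training of recurrent networks of polynomial size. Under a size budget, reusing a network is cheap. Theorem 2 shows that once each use is charged, no comparable polynomial guarantee holds, even for the dependence between the label and one token.

Lin et al. (2021), Pachet & Roy (2026) and Arnon et al. (2026) study computational limits on representing, conditioning and sampling distributions autoregressively. Xu et al. (2020) show that usable information can be asymmetric, and Fefferman et al. (2013) study the loss in Yao's argument. In our setting approximate conditioning has only polynomial overhead. To our knowledge, the sharp exponent of this overhead and its compounding into an exponential delay for the likelihood optimum are new.

Informal forms of the mechanism have appeared before. Autoregressive decoders can ignore their latent codes (Chen et al., 2017), and teacher forcing lets models read answers from the prefix (Bachmann & Nagarajan, 2024). Our random index $z$ is the cryptographic technique of salting against preprocessing (Coretti et al., 2018).

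## 6 Conclusion

For conditional autoregressive models, accuracy and good likelihood are compatible, yet the likelihood optimum can be at chance. Each bit of reducible entropy can postpone classification by a factor of about $n^2$ in computation, and in total the delay can be no longer than this. Reweighting removes it.

These are worst-case statements about near-optimal models. The sharp lower bound is relative to an oracle, and both constructions use synthetic data with a small amount of label noise. We have not shown that this mechanism causes the CIFAR10 results. The corresponding sharp law for diffusion models remains open.

## A Moving the Label to the Front

**Lemma 1.** *Let $F_1,\dots,F_M\in[0,1]$ be i.i.d. with mean $V>0$, and let $\hat V=(1+\sum_iF_i)/(M+1)$. Then $\mathbb E\hat V\le V+1/M$ and $\mathbb E\log\hat V\ge\log V$.*

*Proof.* The first claim is immediate. For $w\in(0,1]$, convexity gives $\mathbb Ew^{F_1}\le1-V+Vw$. Hence

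$$\mathbb E\frac1{1+\sum_iF_i}=\int_0^1(\mathbb Ew^{F_1})^M\,dw\le\frac1{(M+1)V}.$$

By Jensen's inequality, $\mathbb E\log\hat V\ge-\log\mathbb E[1/\hat V]\ge\log V$. ∎

*Proof of Theorem 1.* We construct a model $q'$. It draws one seed for $q$ and keeps it throughout, which fixes the mixture $m$. The next-token probabilities of $m$ are posterior-weighted averages of those of $q$. One run of $q$ therefore completes any prefix with a sample from $m$.

Put $\tilde f=(1-\varepsilon/4)f+\varepsilon/(4C)$, and define

$$V_y(v)=\mathbb E_{X\sim m}\big[\tilde f(y|X)\mid X\text{ extends }v\big].$$

Then

$$V_y(v)=\sum_am(a|v)V_y(va),\qquad V_y(v)\ge\frac{\varepsilon}{4C},\qquad \sum_yV_y(\varnothing)=1.$$

At prefix $v$, for each token $a$ with $m(a|v)>0$, draw $M=\lceil8Cn/\varepsilon^2\rceil$ completions of $va$. Form the estimates $\hat V_y(va)$ of Lemma 1 and output

$$q'(a|v,y)=\frac{m(a|v)\hat V_y(va)}{\sum_{a'}m(a'|v)\hat V_y(va')}.$$

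The cost is at most $s+nAM(s+t)\le\kappa(s+t)$, and $|q'|\le|q|+\mathrm{poly}(n)$.

Fix $(x,y)$ with $m(x)>0$. Apply Lemma 1 to each numerator, and Jensen's inequality followed by Lemma 1 to each denominator. In expectation over the completions,

$$\begin{aligned}
\mathbb E\log\frac{q'(x|y)}{m(x)}
&\ge\sum_{i=1}^n\Big[\log V_y(x_{\le i})-\log\big(V_y(x_{<i})+1/M\big)\Big]\\
&\ge\log\tilde f(y|x)-\log V_y(\varnothing)-\frac{4Cn}{\varepsilon M}\\
&\ge\log f(y|x)-\log V_y(\varnothing)-\varepsilon.
\end{aligned}$$

Since $y$ is uniform, $\mathbb E[-\log V_y(\varnothing)]\ge\log C$. Averaging over the data and the seed, and using (1), gives

$$\mathrm{NLL}(q')\le\mathrm{NLL}(q)-\mathrm{CE}(q)+\mathrm{CE}(f)+\varepsilon.$$

The theorem follows from $\mathcal L(q')\ge L(\kappa(s+t))$ and $\mathcal L(q)\le L(s)+\delta$. ∎

## B Analysis of the Construction

### B.1 The Penalty for Responding to a Redundant Label

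This subsection uses only the following structure. The variables $(b,y,h)$ are as in Section 3.1, $x=(h,x')$, and $x'$ is independent of $(y,h)$ given $b$.

Let $\nu$ be a reference distribution whose support contains that of $x'$, and put $q^\circ(x|y)=p(h|y)\nu(x')$. Let $\pi_c(y)=\Pr[y\mid b=c,h]$. Bayes' rule gives $\pi_c(y)\ge\rho/(1+2\rho)\ge\rho/2$.

For a model $q$ with finite NLL, define

$$W_y=\frac{q(x'|h,y)}{\nu(x')},\qquad W^c=\sum_{y'}\pi_c(y')W_{y'},$$

$$\Phi(q)=\mathbb E\log\frac{p(h|y)}{q(h|y)}+\mathbb E\log\frac{W^b}{W_y}.$$

By definition,

$$\mathrm{NLL}(q)=\mathrm{NLL}(q^\circ)+\Phi(q)-\mathbb E\log W^b. \tag{2}$$

**Lemma 2.** *We have $\Phi(q)\ge0$. If $\Phi(q)\le\rho^4/64$, then $q$ has accuracy at most $\frac12+\rho$ and $\mathrm{CE}(q)\ge\log2-3\rho$.*

*Proof.* The first term of $\Phi$ is an average of KL divergences. For the second, put $\Delta=\log(W_+/W_-)$. Given $b$, $x$ and the seed, the label has law $\pi_b$. The function

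$$\pi\mapsto\log\big(\pi W_++(1-\pi)W_-\big)-\pi\log W_+-(1-\pi)\log W_-$$

is concave, vanishes at $0$ and $1$, and equals $\log\cosh(\Delta/2)$ at $1/2$. The second term is therefore at least $\rho\,\mathbb E\log\cosh(\Delta/2)\ge0$.

Consider two bad events. The first is that, for some label, the model's distribution of $h$ is more than $\rho/4$ from the truth in total variation. By Pinsker's inequality, the first term of $\Phi$ is at least $\rho^2/16$ times its probability. The second is $|\Delta|\ge\rho$. Since $\log\cosh(\rho/2)\ge\rho^2/16$, the second term is at least $\rho^3/16$ times its probability. Their union has probability at most $16\Phi/\rho^3\le\rho/4$.

Outside these events, the first token contributes log-odds between $\rho$ and $4\rho$ in favor of $y=h$. The remaining tokens contribute less than $\rho$ in absolute value. The model then predicts $h$, and its log-loss is at least $\log2-5\rho/2$ for either label. So its accuracy is at most $(1+\rho)/2+\rho/4$, and

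$$\mathrm{CE}(q)\ge(1-\rho/4)(\log2-5\rho/2)\ge\log2-3\rho.\qquad∎$$

### B.2 The Quadratic Gap in One Segment

A *bettor* is a randomized procedure, chosen independently of $(\xi,g)$, that knows $b$ and reads $u\sim P_b$ from left to right. It may evaluate $g$ anywhere at any time. Before reading $u_i$ it announces a distribution $a_i$ on $\{\pm1\}$. Its *wealth* is $X=\prod_i2a_i(u_i)$.

**Lemma 3.** *On average over $(\xi,g)$:*

*(i) $\Pr[g(u)\ne b]\le3\eta$.*

*(ii) A bettor that makes $Q$ evaluations satisfies $\mathbb E\log X\le2\,\mathbb EQ/(\eta^7\ell^2)$.*

*Proof.* (i) Let $S$ be a sum of $\ell$ uniform signs. Then $\mathbb E[b\,g(u)]=\mathbb E\psi(S)^2$. Each value of $S$ has probability at most $\ell^{-1/2}$, so

$$\Pr[|S|<\eta\sqrt\ell]\le\eta+\ell^{-1/2}\le2\eta.$$

Thus $\mathbb E\psi(S)^2\ge(1-2\eta)^3\ge1-6\eta$, which proves (i).

(ii) The function $\psi$ is $\lambda$-Lipschitz with $\lambda=1/(\eta\sqrt\ell)$. We proceed in three steps.

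*Each token has a small bias.* Let $\Psi_i(t)=\mathbb E\psi(t+S')$, where $S'$ is a sum of $\ell-i$ uniform signs. A prefix $v$ of length $i-1$ with partial sum $t$ has probability $2^{-(i-1)}(1+b\Psi_{i-1}(t))$. This does not depend on $\xi(v)$. The next token has mean $\gamma_v\xi(v)$, where

$$\gamma_v=\frac{b\,[\Psi_i(t+1)-\Psi_i(t-1)]}{2\,[1+b\Psi_{i-1}(t)]},\qquad|\gamma_v|\le\frac{\lambda}{2\eta}\le\frac12.$$

The coefficient $\gamma_v$ does not depend on $\xi(v)$ either.

*Each evaluation says little about the direction of the bias.* Condition on $u_{<i}=v$, on the bettor's seed, and on all signs other than $\xi(v)$. The sign $\xi(v)$ is still uniform. Let $N_i$ count the distinct strings extending $v$ that were evaluated before announcing $a_i$. Let $\mu_\pm$ be the laws of the answers received by then, given $\xi(v)=\pm1$.

Flipping $\xi(v)$ affects $g(w)$ only if $w$ extends $v$. In that case it changes $\Pr[g(w)=1]\in[\eta,1-\eta]$ by at most $\lambda$. The KL divergence between the two answer distributions is at most $2\lambda^2/\eta$. By the chain rule,

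$$\mathrm{KL}(\mu_+\|\mu_-)+\mathrm{KL}(\mu_-\|\mu_+)\le\frac{4\lambda^2}{\eta}\,\mathbb EN_i.$$

By convexity, the mutual information $I$ between $\xi(v)$ and the answers is at most a quarter of this sum. Let $\bar\xi$ be the posterior mean of $\xi(v)$. Pinsker's inequality gives

$$\mathbb E\bar\xi^2\le2I\le\frac{2\lambda^2}{\eta}\,\mathbb EN_i.$$

Given the answers, $u_i$ has mean $\gamma_v\bar\xi$. The expectation of $\log(2a_i(u_i))$ is at most the KL divergence of its law from uniform, which is at most $\gamma_v^2\bar\xi^2$. Removing the conditioning,

$$\mathbb E\log(2a_i(u_i))\le\frac{\lambda^4}{2\eta^3}\,\mathbb EN_i. \tag{3}$$

*Each evaluation is useful at few positions.* Every token value has conditional probability at most $3/4$. A string evaluated when $i'-1$ tokens have been read therefore extends $u_{<i}$ with conditional probability at most $(3/4)^{i-i'}$, for $i\ge i'$. Hence $\sum_i\mathbb EN_i\le4\,\mathbb EQ$.

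Summing (3) gives $\mathbb E\log X\le2\lambda^4\,\mathbb EQ/\eta^3$, as claimed. ∎

### B.3 Trained Parameters Do Not Close the Gap

A trained model depends on the oracle, so Lemma 3 does not apply to it directly. The index $z$ removes this dependence.

From now on, $\nu$ is uniform on all tokens of $x'$ except the constant last one. Fix a level $j$. Let $U_y$ be the ratio defined like $W_y$, but for the prefix of $x'$ that ends with $u^j$. Put

$$U^c=\sum_{y'}\pi_c(y')U_{y'},\qquad \bar s_j=\frac{c_jn^2}{KH^2},\qquad B=n2^{n/10}.$$

We take $K\ge4\eta^{-4}$, so that $\ell\ge n/(4H)\ge\eta^{-4}$. Note that $n\ge K$. The $o(1)$ terms below are uniform in $H$ and the $c_j$.

**Lemma 4.** *If $K$ is large enough in terms of $\eta$, the signs and shares can be fixed so that, for every $j$:*

*(i) $\Pr[g_{z,j}(u^j)\ne b]\le4\eta$.*

*(ii) Every model with finite NLL, length at most $B$ and cost at most $\bar s_j$ satisfies*

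$$\mathbb E\log U^b\le2\eta+\frac{64}{K\eta^7}+o(1).$$

*Proof.* Let $O_z$ collect all signs and shares with index $z$, and let $O=(O_z)_z$. The $O_z$ are independent. By Lemma 3(i) and Hoeffding's inequality over the $2^k$ indices, (i) fails with probability at most $H\exp(-2\eta^22^k)=o(1)$.

*Reduction to a bounded payoff.* The variable $U^b$ is the wealth of a procedure that knows $(b,h)$ and predicts with the mixture $\sum_{y'}\pi_b(y')q(\cdot|h,y')$. We let it predict uniformly after any prefix of probability zero. Its expected log-wealth on $z$ is at most zero, since $z$ is uniform and independent of $(b,h)$.

Let $X$ be its wealth on $u^H,\dots,u^j$. Mixing with the uniform distribution gives wealth $\tilde X=(1-\eta)X+\eta$ without further calls. Then

$$\mathbb E\log U^b\le\mathbb E\log\tilde X+2\eta,$$

and the running value of $\tilde X$ always lies in $[\eta,2^n]$.

For each $O$, let $\theta(O)=(q,j)$ maximize $\mathbb E\log\tilde X$ subject to the length and cost bounds. Call the maximum $G(O)$. The model $q^\circ$ shows that $G\ge0$. There are at most $2^{B+1}H\le e^B$ possible values of $\theta$. We will show

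$$\mathbb E_OG\le\frac{32}{K\eta^7}+o(1). \tag{4}$$

Markov's inequality then gives (ii) with probability at least $1/2$, which proves the lemma.

*Decoupling the model from the current index.* Let $N=2^{\lfloor n/4\rfloor}$. Draw a uniform set $Z$ of $N$ indices, and draw the data index $z$ uniformly from $Z$. Modify the procedure so that, just before any call to an index in $Z\setminus\{z\}$, it stops calling the oracle and predicts uniformly from then on.

Given $z$, the set $Z\setminus\{z\}$ is independent of the unmodified run. We have $\bar s_j\le n^22^{n/10}$ and $k\ge n/2-3$. The modification therefore matters with probability at most

$$\frac{n^22^{n/10}N}{2^k-1}=2^{-\Omega(n)}.$$

Given $(Z,z)$, the expected log-wealth of the modified procedure is a function of $(\theta,O_{Z^c},O_z)$. Independence of the $O_z$ gives

$$\sum_{z\in Z}I(O_z;\theta\mid O_{Z^c})\le I(O_Z;\theta\mid O_{Z^c})\le B.$$

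Replace $O_z$ by a fresh independent copy, both in the oracle and in generating the segments, while leaving $\theta$ unchanged. By Pinsker's inequality, this changes the joint law by at most $\sqrt{B/(2N)}=2^{-\Omega(n)}$ in total variation. Log-wealth ranges over an interval of length at most $n+\log(1/\eta)$. The two modifications thus change its expectation by $o(1)$.

*Applying the segment bound.* The procedure is now independent of $O_z$. Any proper subset of the shares of a value consists of independent uniform signs. We can therefore simulate the shares, evaluating $g_{z,j'}(u)$ only when its last share is requested. All levels $j'\ge j$ have $c_{j'}\ge c_j$. The expected total number of evaluations at these levels is at most $\bar s_j/c_j$.

Apply Lemma 3(ii) to each of these segments, treating the other levels as part of the bettor's seed. The expected log-wealth is at most

$$\frac{2\bar s_j}{c_j\eta^7\ell^2}\le\frac{32}{K\eta^7}.$$

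This proves (4). ∎

### B.4 Proof of Theorem 2

Fix the signs and shares as in Lemma 4. Item 1 holds for the token $b$.

Since $P_b\le2\cdot2^{-\ell}$, we have $p(x'|b)\le2^{H+1}\nu(x')$. Thus every model has $\mathbb EW^b\le2^{H+1}$. By (2), Lemma 2 and Jensen's inequality,

$$\mathrm{NLL}(q)\ge\mathrm{NLL}(q^\circ)-(H+1)\log2. \tag{5}$$

The model $q^\circ$ has cost zero, so item 2 follows.

Now let $KHc_j\le s\le\bar s_j$, and let $q$ be $(\rho^4/128)$-optimal at budget $s$. Comparison with $q^\circ$ gives $\mathcal L(q)\le n$, and hence $|q|\le B$.

Define a model $q'$ that runs $q$ alongside its own predictions. It predicts $h$ with $p(h|y)$ and predicts $z,u^H,\dots,u^j$ uniformly. It then makes $c_j$ calls to compute $\hat b=g_{z,j}(u^j)$. On the remaining tokens, under both labels, it uses the conditional distributions of the mixture $\sum_{y'}\pi_{\hat b}(y')q(\cdot|h,y')$.

This model has cost at most $s+c_j$, and its likelihood ratio against $q^\circ$ is $W^{\hat b}/U^{\hat b}$. The ratio equals $W^b/U^b$ when $\hat b=b$. It is always at least $(\rho/2)^2W^b/U^b$, because all mixture weights lie in $[\rho/2,1]$. By (2) and Lemma 4(i),

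$$\mathrm{NLL}(q')\le\mathrm{NLL}(q)-\Phi(q)+\mathbb E\log U^b+8\eta\log(2/\rho).$$

To restore the budget, let $q''$ run $q^\circ$ with probability $\tau=1/(KH)$ and $q'$ otherwise. Since $c_j\le\tau s$, its cost is at most $(1-\tau)(1+\tau)s\le s$. By (5), this raises the NLL by at most $\tau(H+1)\le2/K$. Also $|q''|\le|q|+O(n)$. Lemma 4(ii) now gives

$$\mathcal L(q'')\le\mathcal L(q)-\Phi(q)+\zeta,\qquad \zeta=2\eta+8\eta\log\frac2\rho+\frac{64}{K\eta^7}+\frac2K+o(1).$$

Choose $\eta$ small in terms of $\rho$, and then $K$ large, so that $\zeta\le\rho^4/128$. Near-optimality of $q$ forces $\Phi(q)\le\rho^4/64$. Lemma 2 gives item 3.

Finally, $q''$ depends on $y$ only through its prediction of $h$. Making that prediction uniform costs at most $\rho^2$ nats. The resulting model is $2\rho^2$-optimal, which is item 4. ∎

## C Fixed-Depth Models

We use two published results. Deciding whether a product of elements of the alternating group $\mathsf A_5$ is the identity is complete for $\mathsf{NC}^1$ under constant-depth reductions (Barrington, 1989). Iterated multiplication and division of binary integers are in $\mathsf{TC}^0$ (Hesse et al., 2002).

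*Proof of Proposition 1.* Fix a function $\chi:\mathsf A_5\to\{\pm1\}$ that takes each value 30 times. Draw $g_1,\dots,g_d\in\mathsf A_5$ independently and uniformly. Put $w_i=g_1\cdots g_i$ and $b=\chi(w_d)$. Generate $y$ and $h$ from $b$ as before, and let

$$x=(h,g_1,\dots,g_d,w_1,\dots,w_d).$$

Let $\nu$ be the marginal law of $x'$. The model $q^\circ$ of Appendix B.1 is shallow, since $w_i=w_{i-1}g_i$.

Suppose a shallow sequence meets the NLL bound and has accuracy above $\frac12+\rho$ for all large $d$. By (2) and Lemma 2,

$$\mathbb E\log W^b\ge c:=\rho^4/128.$$

The tokens $w_i$ contribute at most zero to this expectation, because $\nu$ predicts them with certainty. The same holds for $g_1,\dots,g_{d-1}$, because they are uniform given $(b,h)$.

Let $a$ be the mixture's prediction for $g_d$. Given the past and $b$, this token equals $g$ with probability $(1+b\chi(w_{d-1}g))/60$. Using $\log t\le t-1$,

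$$c\le\mathbb E\log(60\,a(g_d))\le\sum_g\mathbb E\big[b\,a(g)\,\chi(w_{d-1}g)\big].$$

Since $\chi$ is balanced, for some fixed $(b,h,g)$ the function

$$\varphi(w)=\mathbb E[a(g)\mid w_{d-1}=w,\,b,\,h]$$

takes two values at least $c/60$ apart. The quantity $a(g)$ is computable from $g_1,\dots,g_{d-1}$ in $\mathsf{TC}^0$ to any fixed precision.

If $w\ne1$, its conjugates generate the simple group $\mathsf A_5$. Any two elements then differ by a product of at most 60 conjugates of $w$. Consequently,

$$\max_{\sigma,\sigma'\in\mathsf A_5}|\varphi(\sigma w\sigma')-\varphi(\sigma\sigma')|\ge c/3600.$$

For $w=1$ this maximum is zero.

Now take any word $e_1,\dots,e_{d-1}$ with product $w$. Following Kilian (1988), draw independent uniform $r_i\in\mathsf A_5$ and form

$$(\sigma e_1r_1^{-1},\ r_1e_2r_2^{-1},\ \dots,\ r_{d-2}e_{d-1}\sigma').$$

This word is uniform among those with product $\sigma w\sigma'$. Averaging $a(g)$ over $O(d)$ parallel repetitions for each pair $(\sigma,\sigma')$ estimates all the values $\varphi(\sigma w\sigma')$ within $c/10^4$, with failure probability below $60^{-d}$. Some fixed choice of the randomness therefore works for every word.

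Comparing these estimates with hard-wired approximations of $\varphi(\sigma\sigma')$ decides whether $w=1$ in $\mathsf{TC}^0$. This gives $\mathsf{NC}^1\subseteq\mathsf{TC}^0$, a contradiction. ∎

## D Reweighting and Independent Backgrounds

*Proof of Proposition 2.* In both parts we free $t$ units of budget by replacing a predictor of cost at most $s$ with the uniform one, with probability $t/s$. This adds at most $\beta$ to its loss. Rounding the probability up to $n$ binary digits contributes $o(1)$.

(a) Let $q_0$ be any model of cost at most $s$ and finite NLL, with mixture $m_0$. Define $q_1$ to predict the first $n-1$ tokens with $m_0$, subject to the replacement above. Under label $y$, it gives the end token probability $f(y|x)$ and puts the remaining mass on another token.

Then $q_1$ has cost at most $s$, and its posterior on the data is $f$. By (1),

$$\mathcal L(q_1)\le\mathcal L(q_0)-\mathrm{CE}(q_0)+\mathrm{CE}(f)+\log C+\beta+o(1).$$

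By the choice of $q$,

$$\mathcal L(q)+\alpha\,\mathrm{CE}(q)\le\mathcal L(q_1)+\alpha\,\mathrm{CE}(f)+\delta.$$

Taking $q_0=q$ gives the first claim. If $f$ is the true posterior, both $\mathrm{CE}(q)$ and $\mathrm{CE}(q_0)$ are at least $\mathrm{CE}(f)$. Letting $\mathcal L(q_0)$ tend to $L(s)$ gives the second.

(b) Let $q$ be $\delta$-optimal, with mixture $m$. Define $q_1$ to predict $v$ with $m$, subject to the replacement, and to predict $w$ with the assumed model. It has cost at most $s$, and

$$\mathrm{NLL}(q_1)\le\mathbb E[-\log m(v)]+\beta+\mathrm{Ent}(w|y)+\varepsilon.$$

Since $w$ is independent of $v$, we have $\mathbb E[-\log m(w|v)]\ge\mathrm{Ent}(w)$. Equation (1) gives

$$\mathrm{NLL}(q)\ge\mathbb E[-\log m(v)]+\mathrm{Ent}(w)+\mathrm{CE}(q)-\log C.$$

Near-optimality gives $\mathrm{NLL}(q)\le\mathrm{NLL}(q_1)+\delta+o(1)$. The claim follows from

$$\mathrm{Ent}(w|y)-\mathrm{Ent}(w)+\log C=\mathrm{Ent}(y|w)=\mathrm{Ent}(y|x).\qquad∎$$
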